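\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\diam}{diam}

\title{Which measures have level sets in infinite dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without Lebesgue measure, the smallest sets of given probability are defined through a size function. We ask when they can be the level sets of a density. On Hilbert space, we prove that every size function that decreases under contractions and has nested optimal sets is infinite on all sets of infinite Gaussian width. An average of Wills functionals is finite on all other sets. Hence a probability measure $\mu$ has a density in this sense if and only if $\int_0^1\sqrt{\log(1/\mu(B(x,t)))}\,dt<\infty$ for $\mu$-almost every $x$. Fractional Brownian motion passes this test exactly when its Hurst index exceeds $1/2$. The empirical level sets are consistent, can be approximated in polynomial time, and attain minimax rates. On $L^p$ with $p>2$ only sets of bounded dimension can have finite size, and on $C[0,1]$ not even a segment can.
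\end{abstract}
\tableofcontents

\section{Introduction}

Let $\mu$ be a Borel probability measure on a separable real Banach space $E$. Given a function $\tau$ that measures the size of closed sets, mass localization is the problem
\[
\tau^\alpha=\inf\{\tau(B);\ B\text{ closed},\ \mu(B)\geq1-\alpha\}.
\]
For Lebesgue measure on $\mathbb{R}^k$, the level sets of the density solve it. The solutions for different masses are then nested, and one function ranks all points from typical to exceptional. The \textit{excess mass} method \cite{Hartigan,MS,Polonik} rests on this structure. Three lines of work bear on its extension to infinite dimension.

A first one starts from small ball probabilities. The article \cite{DH} shows that they do not in general define a density for random functions, and proposes a surrogate built on finitely many principal components.

A second one is due to Le Gouic \cite{LG}, and is our starting point. It replaces volume by a function of the packing numbers $\M(B,t)$, the largest number of points of $B$ at mutual distances greater than $t$. An example is
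\begin{equation}\label{eq:packing}
\tau(B)=\int_0^1\M(B,t)\,t\,dt.
\end{equation}
Such a size uses the metric only. The article \cite{LG} proves consistency of the empirical smallest sets under continuity hypotheses, and proposes them as an analogue of level sets in any Polish space. It leaves computability and rates of convergence open, and does not examine whether the sets are nested.

A third one uses submodular set functions. Their penalized minimizers are nested \cite{Topkis}, and one can differentiate with respect to them \cite{HS}. The article \cite{Bach} uses them as sizes of prediction sets, and \cite{BT} studies their relation with metric geometry.

This article determines when a size can be both purely metric and productive of level sets. On Hilbert space we obtain a necessary and sufficient condition on $\mu$, and a single size function that works whenever any does. For this size function we also give an algorithm and optimal rates.

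\subsection{Definitions}

Throughout, $H$ is an infinite dimensional separable real Hilbert space, $\mathcal{F}$ is the class of all closed sets, and $B(x,t)$ is a closed ball.

\subsubsection{Size function}

\begin{defn}[Metric size function]
A map $\tau:\mathcal{F}\to[0,\infty]$ with $\tau(\emptyset)=0$ is a \textbf{metric size function} if
\begin{itemize}
\item[\textnormal{(S1)}] $\tau$ is increasing, and strictly increasing on finite sets,
\item[\textnormal{(S2)}] $(x_1,\dots,x_n)\mapsto\tau(\{x_1,\dots,x_n\})$ is finite and continuous for every $n$,
\item[\textnormal{(S3)}] $\tau(\varphi(A))\leq\tau(A)$ for every finite $A$ and every $1$-Lipschitz $\varphi:A\to E$,
\item[\textnormal{(S4)}] $\tau$ is unbounded on the class of finite sets.
\end{itemize}
\end{defn}

Hypothesis (S3) is Kolmogorov's axiom for a notion of volume \cite{Kol}. It makes the size of a finite set depend only on its isometry type, and every increasing function of the packing numbers satisfies it. The function \eqref{eq:packing} satisfies all four hypotheses.

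\subsubsection{Level sets}

For $\lambda>0$, the excess mass and the regret of $B\in\mathcal{F}$ are
\[
\Ex_\lambda(B)=\mu(B)-\lambda\tau(B),\qquad \Reg_\lambda(B)=\sup_{\mathcal F}\Ex_\lambda-\Ex_\lambda(B).
\]
A set of regret zero is a \textbf{$\lambda$-maximizer}. It has the smallest size among all closed sets of at least its mass.

\begin{defn}[Level sets]
The function $\tau$ \textbf{has level sets} if, for every finitely supported probability measure, there is a function $f$ on $E$ such that $\{f\geq\lambda\}$ is a $\lambda$-maximizer for every $\lambda>0$.
\end{defn}

\subsubsection{The Wills size}

Let $G$ be the centered Gaussian process on $H$ with covariance $\langle x,y\rangle$. The Gaussian width and the Wills functional of a nonempty set $A$ are
\[
w(A)=\E\sup_{x\in A}G(x),\qquad W(A)=\E\sup_{x\in A}e^{G(x)-\|x\|^2/2}.
\]
For infinite $A$, both are defined as suprema over finite subsets. We refer to \cite{Vitale,Mourtada,DGZ} for $W$. Fix a positive random variable $\sigma$ with $\PP(\sigma>s)=e^{-s^3}$; only its unbounded support and light tail matter. The \textbf{Wills size} is
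\[
\tau_*(A)=\E\,W(\sigma A),\qquad\tau_*(\emptyset)=0.
\]

\subsection{Overview of the main result}

\begin{thm}[Measures with level sets]\label{main}
For a Borel probability measure $\mu$ on $H$, the following are equivalent.
\begin{itemize}
\item[\textnormal{(a)}] Some metric size function with level sets satisfies $\tau^\alpha<\infty$ for all $0<\alpha<1$.
\item[\textnormal{(b)}] For $\mu$-almost every $x$,
\begin{equation}\label{eq:test}
\int_0^1\sqrt{\log\frac1{\mu(B(x,t))}}\;dt<\infty.
\end{equation}
\item[\textnormal{(c)}] One can write $\mu=f\nu$, where $f\geq0$ is upper semicontinuous and $\nu$ is a Borel measure with $\nu\leq\tau_*$ on $\mathcal{F}$ and $\nu=\tau_*$ on every set $\{f\geq\lambda\}$, $\lambda>0$.
\end{itemize}
\end{thm}

The integral \eqref{eq:test} is the one of Fernique and Talagrand for the boundedness of Gaussian processes \cite{Tal}, although nothing Gaussian appears in (a). The main new step is theorem \ref{width}, a majorizing measure theorem for arbitrary size functions with level sets. Its proof replaces Gaussian estimates by a reflection argument.

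Section 3 treats estimation and computation. Section 4 treats Gaussian measures, for which invariance under isometries can replace (S3), and shows that among the spaces $L^p$ the theory stops exactly at $p=2$.

\section{First properties}

\subsection{Submodularity}

A set function is \textbf{submodular} if $\tau(A\cup B)+\tau(A\cap B)\leq\tau(A)+\tau(B)$. This classical sufficient condition for nestedness is also necessary.

\begin{prop}[Submodularity]\label{submod}
A metric size function with level sets is submodular on finite sets.
\end{prop}

\begin{rem}
The packing size \eqref{eq:packing} does not have level sets, even in the plane. Let $A$ and $B$ be the vertex sets of two equilateral triangles of side $1/2$ sharing one side. Then $\M(A\cup B,t)+\M(A\cap B,t)-\M(A,t)-\M(B,t)$ equals $1$ on $[1/2,\sqrt3/2)$ and $0$ elsewhere.
\end{rem}

\subsection{Existence}

\begin{thm}[Existence of a density]\label{existence}
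The Wills size is a metric size function with level sets, and $\tau_*(B)<\infty$ if and only if $w(B)<\infty$. For every Borel probability measure $\mu$ on $H$, there is an upper semicontinuous $f:H\to[0,1]$ with the following properties.
\begin{itemize}
\item[\textnormal{(i)}] For $\lambda>0$, the set $L_\lambda=\{f\geq\lambda\}$ is compact and is the largest $\lambda$-maximizer. Except for countably many $\lambda$, it is the only one.
\item[\textnormal{(ii)}] The measure $\nu=\mathbf{1}_{\{f>0\}}f^{-1}\mu$ satisfies $\nu\leq\tau_*$ on $\mathcal{F}$, with equality on each $L_\lambda$.
\item[\textnormal{(iii)}] If $\tau_*(A)<\infty$, then $f>0$ $\mu$-almost everywhere on $A$, and
\begin{equation}\label{eq:polonik}
\int_{A\triangle L_\lambda}|1-\lambda/f|\,d\mu\leq\Reg_\lambda(A).
\end{equation}
\end{itemize}
\end{thm}

The construction of $f$ from nested maximizers follows \cite{HS}. The finiteness criterion is known for $W$ itself (see \cite{Mourtada}).

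\subsection{\texorpdfstring{Finiteness of $\tau$}{Finiteness of tau}}

No metric size function with level sets is finite on more sets than $\tau_*$.

\begin{thm}[Gaussian width]\label{width}
Let $\tau$ be a metric size function with level sets on $H$. Then
\[
\tau(B)<\infty\implies w(B)<\infty.
\]
If moreover $\tau(\{x,y\})\geq\|x-y\|$ for all $x,y$, then $w\leq C\tau$ for a universal constant $C$.
\end{thm}

\begin{rem}[On (S3)]
Hypothesis (S3) cannot be weakened to translation invariance. If $T$ is an injective Hilbert--Schmidt operator, then $B\mapsto\tau_*(\overline{TB})$ satisfies the other hypotheses, has level sets, and is finite on balls. It describes the geometry of the weaker norm $\|Tx\|$.
\end{rem}

\section{Consistency}

In this section $E=H$, $\tau=\tau_*$, and $\mu_n$ is the empirical measure of the first $n$ terms of an i.i.d.\ sequence of law $\mu$.

\subsection{Maximizer consistency}

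The first result needs no assumption on $\mu$.

\begin{thm}[Consistency]\label{consistency}
Let $\lambda$ be such that $L_\lambda$ is the only $\lambda$-maximizer. Almost surely, every sequence $(B_n)$ of closed sets whose regret for $\mu_n$ tends to zero satisfies
\[
\tau_*(B_n)\to\tau_*(L_\lambda),\qquad\mu_n(B_n)\to\mu(L_\lambda),\qquad d_H(B_n,L_\lambda)\to0,
\]
where $d_H$ is the Hausdorff metric and $d_H(\emptyset,\emptyset)=0$.
\end{thm}

\subsection{Rate of convergence}

Suppose that $\mu$ is carried by a compact set $K$. The largest $\lambda$-maximizer $B_n$ for $\mu_n$ is a subset of the sample, so we thicken it. Set
\[
\widehat B_n=\{x\in K;\ d(x,B_n)\leq\eps\},\qquad J(\eps)=\int_0^\eps\sqrt{\log(2\M(K,t))}\,dt.
\]

\begin{thm}[Minimax rate]\label{rate}
If $J(1)<\infty$, there is a constant $C_K$ such that, for all $\mu$ carried by $K$ and all $n,\lambda,\eps$,
\begin{equation}\label{eq:rate}
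\E\,\Reg_\lambda(\widehat B_n)\leq\sqrt{\M(K,\eps/2)/n}+C_K\lambda J(\eps).
\end{equation}
If $\log\M(K,t)\asymp t^{-\beta}$ as $t\to0$, with $0<\beta<2$, then for each $0<\lambda<1$,
\[
\inf_{\widehat B}\ \sup_{\mu(K)=1}\E\,\Reg_\lambda(\widehat B)\asymp(\log n)^{1/2-1/\beta}.
\]
The infimum is over all estimators, and $\widehat B_n$ attains this order for a suitable $\eps$.
\end{thm}

By \eqref{eq:polonik}, the bound \eqref{eq:rate} also controls the weighted mass of $\widehat B_n\triangle L_\lambda$. For a Sobolev ball of smoothness $s>1/2$ in $L^2[0,1]$, the minimax rate is $(\log n)^{1/2-s}$.

\subsection{Computation}

We count arithmetic operations, evaluations of elementary functions and draws of real random variables at unit cost.

\begin{prop}[Minimum cut]\label{algo}
Given the mutual distances of the sample, one can find in time polynomial in $n$, $1/\eta$ and $\log(1/\delta)$ a subset of the sample whose regret for $\mu_n$ is at most $\eta$ with probability at least $1-\delta$.
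\end{prop}

\section{Examples}

\subsection{Finite dimension}

The usual level sets are recovered when the unit of length $h$ tends to zero.

\begin{prop}\label{lebesgue}
Let $\mu$ have a Lebesgue density $p$ on a $k$-dimensional subspace of $H$. Let $B_h$ be a $\lambda$-maximizer for $\tau_h(B)=(2\pi)^{k/2}h^k\tau_*(B/h)/\E\sigma^k$. Then $\int_{B_h\triangle\{p\geq\lambda\}}|p-\lambda|\to0$ as $h\to0$.
\end{prop}

\subsection{Gaussian measures}

Call $\tau:\mathcal{F}\to[0,\infty]$ an \textbf{invariant capacity} if it is increasing, vanishes at $\emptyset$, is invariant under the isometries of $H$, and is finite, submodular and unbounded on finite sets. By proposition \ref{submod}, the restriction to finite sets of a metric size function with level sets has all these properties.

\begin{thm}[Gaussian measures]\label{gauss}
Let $\mu$ be a Gaussian measure on $H$ whose covariance has eigenvalues $s_k^2$, with $s_k\geq0$. If $\sum s_k<\infty$, then the conditions of theorem \ref{main} hold. If $\sum s_k=\infty$, then every invariant capacity is infinite on every closed set of positive measure.
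\end{thm}

Fractional Brownian motion of index $\mathsf{h}$ in $L^2[0,1]$ has $s_k\asymp k^{-\mathsf{h}-1/2}$ \cite{Bronski}. It thus has a density in the sense of theorem \ref{main} exactly when $\mathsf{h}>1/2$. Brownian motion fails, by the divergence of the harmonic series.

\subsection{Other function spaces}

Let $\gamma$ be Euler's constant, and $d_0=(1-\gamma)/\log2<0.61$. The upper box dimension of $B$ is $\overline{\dim}\,B=\limsup_{t\to0}\log\M(B,t)/\log(1/t)$.

\begin{thm}[Banach spaces]\label{banach}
On $L^p[0,1]$ with $1\leq p\leq2$, some metric size function with level sets is finite on every closed $B$ such that $\log\M(B,t)=O(t^{-\beta})$ for some $\beta<p$.

Conversely, let $\tau$ be a metric size function with level sets on $E$, and let $\tau(B)<\infty$.
\begin{itemize}
\item[\textnormal{(i)}] If $E$ is infinite dimensional, then $\log\M(B,t)=O(t^{-2})$ as $t\to0$.
\item[\textnormal{(ii)}] If $E=L^p[0,1]$ with $2<p<\infty$, then $\overline{\dim}\,B\leq d_0\,p/(p-2)$.
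\item[\textnormal{(iii)}] If $E=C[0,1]$, then $\overline{\dim}\,B\leq d_0$.
\end{itemize}
\end{thm}

For the uniform norm, the analogy with level sets therefore fails already for the uniform law on a segment, and for every Gaussian measure other than a point mass. Indeed, their sets of positive measure have dimension at least $1$.

\section{Proofs}

For sets of finite size, write $\tau(A|B)=\tau(A\cup B)-\tau(B)$, and omit the braces of singletons. When $\tau$ is increasing and submodular, $\tau(A|B)$ decreases as $B$ grows. Hence
\begin{equation}\label{eq:chain}
\tau(A_0\cup\dots\cup A_m)\leq\tau(A_0)+\sum_{j=1}^m\tau(A_j|A_{j-1}).
\end{equation}
A set of $q$ points at mutual distances at least $R$ can be contracted onto any set of at most $q$ points and of diameter at most $R$. So every metric size function satisfies:
\begin{itemize}
\item[($*$)] for each $V<\infty$, there are $q\geq2$ and $R\geq1$ such that every closed set containing $q$ points at mutual distances at least $R$ has size at least $V+1$.
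\end{itemize}
In particular, sets of finite size are bounded.

\begin{proof}[Proof of proposition \ref{submod}]
If submodularity fails, it fails in its local form: there are a finite set $S$ and distinct $x,y\notin S$ such that, with $a=\tau(x|S)$ and $b=\tau(y|S)$,
\[
2\theta:=\tau(\{x,y\}|S)-a-b>0.
\]
We may assume $a\geq b$. Take a new point $x'$ close to $x$. Set $X=\{x,x'\}$, $U=S\cup X\cup\{y\}$ and $a'=\tau(X|S)$. Then $a'>b$ by (S1).

Give mass $3\tau(U)$ to each point of $S$, mass $(a'+\theta)/2$ to each of $x$ and $x'$, and mass $b+\theta$ to $y$. Normalizing this measure would only rescale $\lambda$. By (S1), maximizers are subsets of $U$, and for $\lambda\leq2$ they contain $S$.

At $\lambda=1$, both $S\cup X$ and $S\cup\{y\}$ exceed $S$ in excess mass by $\theta$. The set $U$ exceeds $S$ by at most $a'-a$, which tends to $0$ as $x'\to x$. A set containing only one of $x,x'$ is improved by adding the other, since the gain is at least $\theta/2$ and the cost tends to $0$ by (S2). So for $x'$ close enough to $x$, the only $1$-maximizers are $S\cup X$ and $S\cup\{y\}$.

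There are finitely many candidates, and $a'>b$. Hence the only maximizer is $S\cup\{y\}$ for $\lambda$ slightly above $1$, and $S\cup X$ for $\lambda$ slightly below $1$. These sets are not nested.
\end{proof}

The next lemma is the key to theorems \ref{width} and \ref{gauss}. If two sets in parallel hyperplanes could be united at little cost, repeated reflections would carry one of them far away at little cost.

\begin{lem}[Reflection]\label{reflection}
Let $\tau$ be a finite, increasing, submodular, isometry invariant and unbounded function on the finite subsets of $H$. For each $V<\infty$ there is $c(V)>0$ with the following property. If nonempty finite sets $A_1,A_2$ lie in two parallel hyperplanes at distance $\delta$, and $\tau(A_1)\leq V$, then
\begin{equation}\label{eq:reflection}
\tau(A_1\cup A_2)\geq\frac{\tau(A_1)+\tau(A_2)}2+c(V)\min(\delta,1).
\end{equation}
If $\tau(\{x,y\})\geq\|x-y\|$ for all $x,y$, the last term may be replaced by $\delta$.
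\end{lem}

\begin{proof}
We may assume $\delta>0$, $0\in A_1\subset u^\perp$ and $A_2\subset\delta u+u^\perp$, with $\|u\|=1$. Set
\[
\Delta=\tau(A_2|A_1)+\tau(A_1|A_2)=2\tau(A_1\cup A_2)-\tau(A_1)-\tau(A_2).
\]
The reflection in $\delta u+u^\perp$ fixes $A_2$ and maps $A_1$ onto $A_1+2\delta u$. Applying \eqref{eq:chain} to $A_1$, $A_2$, $A_1+2\delta u$ gives $\tau(A_1+2\delta u|A_1)\leq\Delta$.

The space $H_0=A_1^\perp$ is infinite dimensional and contains $u$. Its orthogonal maps extend to isometries of $H$ that fix $A_1$. Therefore
\begin{equation}\label{eq:step}
\tau(A_1+v|A_1)\leq\Delta\qquad\text{for all }v\in H_0\text{ with }\|v\|=2\delta.
\end{equation}

Fix, depending only on $V$ and $\tau$, a set $P=\{p_0,\dots,p_m\}$ with $m\geq1$ and $\tau(P)\geq V+1$. Let $\ell=\sum_i\|p_i-p_{i-1}\|$. Move $P$ isometrically into $H_0$ so that $p_0=0$. Two points of $H_0$ at distance $r$ can be joined in $H_0$ by at most $r/(2\delta)+2$ steps of length exactly $2\delta$. So a walk $(v_j)$ from $0$ with at most $\ell/(2\delta)+2m$ such steps visits all of $P$.

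The sets $A_1+v_j$ cover $P$, because $0\in A_1$. By \eqref{eq:chain}, \eqref{eq:step} and translation invariance,
\[
V+1\leq V+\big(\ell/(2\delta)+2m\big)\Delta.
\]
This gives \eqref{eq:reflection} with $c(V)=1/(\ell+4m)$. Under the last hypothesis, $j$ steps in the direction $u$ give $2j\delta\leq\tau(A_1)+j\Delta$ for all $j$, so that $\Delta\geq2\delta$.
\end{proof}

We use two results of Talagrand \cite[chapter 2]{Tal}. Set $N_n=2^{2^n}$.
\begin{itemize}
\item[(T1)] Let $T\subset H$ be finite, let $F\geq0$ be an increasing function on its subsets, and let $c^*>0$. Suppose that
\[
F(A_1\cup\dots\cup A_{N_n})\geq c^*a2^{n/2}+\min_iF(A_i)
\]
whenever $n\geq1$, $a>0$, the points $t_1,\dots,t_{N_n}\in T$ are at mutual distances at least $a$, and $\emptyset\neq A_i\subset T\cap B(t_i,a/8)$. Then $w(T)\leq C(F(T)/c^*+\diam T)$, with $C$ universal. This is theorem 2.9.1 there, with $r=16$, followed by the generic chaining bound.
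\item[(T2)] A set $K\subset H$ has finite width if and only if there are sets $T_n\subset H$ with $|T_n|\leq N_n$ and $\sup_{x\in K}\sum_{n\geq0}2^{n/2}d(x,T_n)<\infty$. This is the majorizing measure theorem.
\end{itemize}

\begin{proof}[Proof of theorem \ref{width}]
Set $V=\tau(B)<\infty$ and $R=\max(1,\diam B)$, which is finite by ($*$). Let $T\subset B$ be finite. We check (T1) for $F=\tau$.

Set $k=2^n$ and index the points $t_\omega$ and the sets $A_\omega$ by $\omega\in\{0,1\}^k$. Choose orthonormal vectors $e_1,\dots,e_k$ orthogonal to $T$, and define
\[
\delta=\frac a{2\sqrt k},\qquad A'_\omega=A_\omega-t_\omega+\delta\sum_{j=1}^k\omega_je_j.
\]
Points of distinct sets $A_\omega$ are at distance at least $3a/4$. Points of distinct sets $A'_\omega$ are at distance at most $a/4+\delta\sqrt k=3a/4$. So the map that translates each $A_\omega$ onto $A'_\omega$ is $1$-Lipschitz, and (S3) gives
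\[
\tau\Big(\bigcup_\omega A'_\omega\Big)\leq\tau\Big(\bigcup_\omega A_\omega\Big)\leq V.
\]

Fix $\omega_{j+1},\dots,\omega_k$, and consider the union of the $A'_\omega$ over $\omega_1,\dots,\omega_j$. It splits according to $\omega_j$ into two sets, lying in the hyperplanes $\langle\cdot,e_j\rangle=0$ and $\langle\cdot,e_j\rangle=\delta$. Lemma \ref{reflection} applies to them, by proposition \ref{submod}. Induction on $j$, together with $\delta\leq R$, yields
\[
\tau\Big(\bigcup_\omega A'_\omega\Big)\geq2^{-k}\sum_\omega\tau(A_\omega)+k\,c(V)\min(\delta,1)\geq\min_\omega\tau(A_\omega)+\frac{c(V)}{2R}\,a2^{n/2}.
\]
So (T1) bounds $w(T)$ independently of $T$. Under the additional hypothesis, the same computation gives $c^*=1/2$, and $\diam T\leq\tau(T)$.
\end{proof}

We turn to the Wills size. Completing the square shows that, for $A$ in a subspace identified with $\mathbb{R}^k$,
\begin{equation}\label{eq:hadwiger}
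W(A)=(2\pi)^{-k/2}\int_{\mathbb{R}^k}e^{-d(z,A)^2/2}\,dz.
\end{equation}
In particular $W$ is isometry invariant. It does not increase under $1$-Lipschitz maps \cite[theorem 4.1]{Mourtada}. For bounded $A$,
\begin{equation}\label{eq:mcmullen}
w(A)-\tfrac12(\diam A)^2\leq\log W(A)\leq w(A).
\end{equation}
The left inequality is Jensen's, after translating $A$ to contain $0$. The right one is in \cite{McMullen,Vitale}. Recall also that closed sets of finite width are compact, by Sudakov's minoration.

\begin{lem}\label{wills}
The Wills size is a metric size function, is submodular on $\mathcal{F}$, and is at least $1$ on nonempty sets. It is finite exactly on the sets of finite width. Moreover:
\begin{itemize}
\item[\textnormal{(i)}] if $d(x,B_n)\to0$ for every $x\in B$, then $\tau_*(B)\leq\liminf\tau_*(B_n)$;
\item[\textnormal{(ii)}] if $\tau_*(B)<\infty$ and $\eps>0$, then $\inf\{\tau_*(x|B);\ d(x,B)\geq\eps\}>0$.
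\end{itemize}
\end{lem}

\begin{proof}
A maximum of nonnegative numbers is a submodular function of the index set. So $\tau_*$ is submodular on finite sets. Since $\tau_*(B)$ is the supremum of $\tau_*$ over the finite subsets of $B$, submodularity extends to $\mathcal{F}$. Singletons have size $1$, (S2) follows from dominated convergence, and (S3) is inherited from $W$. Assertion (i) follows from (S2) applied to the finite subsets of $B$.

Let $B\neq\emptyset$ have finite width, so that $\tau_*(B)<\infty$ by \eqref{eq:mcmullen}. Let $r=d(x,B)\geq\eps$, and translate so that $x=0$. Comparing with a point of $B$ of norm $r$ gives $\E(\sup_BG)_+\leq w(B)+r$. So $\sup_BG\leq2(w(B)+r)$ with probability at least $1/2$. On this event, for $s\geq s_0:=8(w(B)+\eps)/\eps^2$,
\[
Y:=\sup_{y\in B}\big(sG(y)-s^2\|y\|^2/2\big)\leq-s^2r^2/4\leq-16.
\]
Hence $W(sB\cup\{0\})-W(sB)=\E(1-e^Y)_+\geq1/3$, and
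\[
\tau_*(x|B)\geq\tfrac13\PP(\sigma\geq s_0).
\]
This gives (S1), and (ii) for sets of finite width.

Since $s_0\to0$ as $\eps\to\infty$, adding a remote point to a finite set increases its size by at least $1/4$. So unbounded sets have infinite size, and (S4) holds. Finally, a bounded set of finite size has finite width by \eqref{eq:mcmullen}.
\end{proof}

\begin{proof}[Proof of theorem \ref{existence}]
Write $\tau=\tau_*$. The regret is nonnegative and submodular. So the regret of a finite union or intersection is at most the sum of the regrets. Choose $A_j$ of regret at most $2^{-j}$. Then $C_k=\bigcap_{j\geq k}A_j$ has regret at most $2^{1-k}$, because $\mu$ is continuous from above and $\tau$ is increasing. By lemma \ref{wills}(i), the closure of the increasing union $\bigcup_kC_k$ is a maximizer.

By separability, the closure of the union of all maximizers is the closure of an increasing countable union of maximizers. It is therefore the largest maximizer. Call it $L_\lambda$. It is compact, and empty for $\lambda>1$.

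Let $B$ be a $\lambda$-maximizer and $\tau(A)<\infty$. Comparing $B$ with $A\cup B$ and with $A\cap B$ gives
\begin{equation}\label{eq:exchange}
\mu(A\setminus B)\leq\lambda\tau(A|B),\qquad\mu(B\setminus A)\geq\lambda\tau(B|A\cap B)\geq\lambda\tau(B|A).
\end{equation}
If $B'$ is a $\lambda'$-maximizer with $\lambda'<\lambda$, then $\lambda\tau(B|B')\leq\mu(B\setminus B')\leq\lambda'\tau(B|B')$. So $\tau(B|B')=0$, and $B\subset B'$ by lemma \ref{wills}(ii).

The set $C=\bigcap_{\lambda'<\lambda}L_{\lambda'}$ contains $L_\lambda$, and
\[
\mu(L_{\lambda'})-\lambda'\tau(C)\geq\Ex_{\lambda'}(L_{\lambda'})\geq\Ex_\lambda(L_\lambda).
\]
Letting $\lambda'\uparrow\lambda$ shows that $C$ is a $\lambda$-maximizer, so $C=L_\lambda$. Thus $f(x)=\sup\{\lambda;\ x\in L_\lambda\}$, with $\sup\emptyset=0$, satisfies $\{f\geq\lambda\}=L_\lambda$.

If $B\neq L_\lambda$ is another $\lambda$-maximizer, then $\tau(L_{\lambda''})\leq\tau(B)<\tau(L_\lambda)$ for all $\lambda''>\lambda$. So $\lambda$ is a jump of a monotone function. This proves (i).

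For (ii), fix $\rho>1$ and set $\lambda_j=\lambda\rho^{-j}$ and $B_j=L_{\lambda_j}$ for $j\in\mathbb{Z}$. On $B_{j+1}\setminus B_j$ we have $\lambda_{j+1}\leq f<\lambda_j$. For closed $A$, \eqref{eq:exchange} gives
\begin{align*}
\nu(A\cap B_{j+1}\setminus B_j)&\leq\rho\,\tau(A\cap B_{j+1}|B_j)\leq\rho\,\big(\tau(A\cap B_{j+1})-\tau(A\cap B_j)\big),\\
\nu(B_{j+1}\setminus B_j)&\geq\rho^{-1}\big(\tau(B_{j+1})-\tau(B_j)\big).
\end{align*}
Sum the first line over all $j$, the second over $j<0$, and let $\rho\to1$.

For (iii), \eqref{eq:exchange} gives $\mu(A\setminus L_{\lambda'})\leq\lambda'\tau(A)$, which tends to $0$ with $\lambda'$. So $f>0$ almost everywhere on $A$. By (ii), $\Ex_\lambda(A)\leq\int_A(1-\lambda/f)\,d\mu$, with equality for $A=L_\lambda$. Subtracting gives \eqref{eq:polonik}.
\end{proof}

It remains to relate finite width to \eqref{eq:test}, by a standard kind of chaining argument.

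\begin{proof}[Proof of theorem \ref{main}]
Let $r_n(x)=\min\{r\geq0;\ \mu(B(x,r))\geq1/N_n\}$. We have $r_n(x)>t$ exactly when $2^n<\log_2(1/\mu(B(x,t)))$. Summing $2^{n/2}$ over these $n$ and integrating in $t$ shows that \eqref{eq:test} is equivalent to $\sum_n2^{n/2}r_n(x)<\infty$.

(a)$\Rightarrow$(b). By theorem \ref{width}, $\mu$ is carried by countably many sets of finite width. Let $K$ be one of them, and take $T_n$ as in (T2). For any $z$ and $\theta>0$, the set of $x$ with $\mu(B(z,\|x-z\|))\leq\theta$ has measure at most $\theta$. Take $\theta=1/N_{n+1}=N_n^{-2}$ and the union over $z\in T_n$, which has measure at most $1/N_n$. Since $B(z,\|x-z\|)\subset B(x,2\|x-z\|)$, the Borel--Cantelli lemma gives $r_{n+1}(x)\leq2d(x,T_n)$ for almost every $x$ and all large $n$. So \eqref{eq:test} holds almost everywhere on $K$.

(b)$\Rightarrow$(c). Let $T_n$ consist of the first $N_n$ terms of an i.i.d.\ sequence of law $\mu$. For each $x$,
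\[
\PP\big(d(x,T_{n+1})>r_n(x)\big)\leq(1-1/N_n)^{N_n^2}\leq e^{-N_n}.
\]
By Borel--Cantelli and Fubini, there is a realization for which $g(x)=\sum_n2^{n/2}d(x,T_n)$ is finite almost everywhere. The closed sets $\{g\leq j\}$ have finite width by (T2). By theorem \ref{existence}(iii), $f>0$ almost everywhere, so $\mu=f\nu$.

(c)$\Rightarrow$(a). We have $\tau_*(\{f\geq\lambda\})=\nu(f\geq\lambda)\leq1/\lambda$, and $\mu(f\geq\lambda)\to1$ as $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of theorem \ref{consistency}]
Write $\tau=\tau_*$. Almost surely, $\mu_n\to\mu$ weakly and $\mu_n(L_\lambda)\to\mu(L_\lambda)$. Comparison with $\emptyset$ shows that $\tau(B_n)$ is eventually bounded. The restrictions of $\mu_n$ to $B_n$ are tight. So any subsequence has a further one along which $\tau(B_n)$ converges and these restrictions converge weakly to a measure $\mu'\leq\mu$. It suffices to argue along the latter.

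Let $C$ be the support of $\mu'$. As in \cite{LG}, the portmanteau theorem gives $d(x,B_n)\to0$ for $x\in C$. Hence $\tau(C)\leq\lim\tau(B_n)$ by lemma \ref{wills}(i), while $\mu(C)\geq\lim\mu_n(B_n)$. Thus
\[
\Ex_\lambda(C)\geq\lim\big(\mu_n(B_n)-\lambda\tau(B_n)\big)\geq\Ex_\lambda(L_\lambda).
\]
So $C=L_\lambda$, and the sizes and the masses converge as claimed. If $C$ is empty, so is $B_n$ for large $n$. Otherwise $\sup_{x\in C}d(x,B_n)\to0$ by compactness.

Suppose that $x_n\in B_n$ and $d(x_n,C)\geq\eps$ for infinitely many $n$. By lemma \ref{wills}(ii), $\tau(x_n|C)\geq c>0$ for these $n$. Choose a finite $F\subset C$ with $\tau(F)>\tau(C)-c/2$, and sets $F_n\subset B_n$ converging to $F$ point by point. Then
\[
\tau(B_n)\geq\tau(F_n\cup\{x_n\})\geq\tau(F\cup\{x_n\})-\tau(F|F_n)\geq\tau(F)+c-o(1).
\]
This contradicts $\tau(B_n)\to\tau(C)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{rate}]
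\textit{Upper bound.} Assume $0\in K$ and set $R=\diam K$. Let $D$ be the supremum of $G(x)-G(y)$ over $x,y\in K$ with $\|x-y\|\leq\eps$. Dudley's bound and Gaussian concentration give $w(K)<\infty$ and
\[
\|D\|_2\leq CJ(\eps),\qquad\|e^{s\sup_KG}\|_2\leq e^{sw(K)+s^2R^2}\quad(s>0).
\]
For a nonempty closed $A\subset K$, let $A'=\{x\in K;\ d(x,A)\leq\eps\}$. Using $e^{y'}-e^y\leq e^{y'}(y'-y)$,
\[
W(sA')-W(sA)\leq\E\big[e^{s\sup_KG}(sD+s^2R\eps)\big].
\]
By Cauchy--Schwarz and integration in $s$, we get $\tau_*(A')\leq\tau_*(A)+C_KJ(\eps)$.

Partition $K$ into at most $\M(K,\eps/2)$ Borel cells of diameter at most $\eps$. Let $Z$ be the sum of $|\mu_n-\mu|$ over the cells, so that $\E Z\leq\sqrt{\M(K,\eps/2)/n}$. Every cell meeting $B_n$ lies in $\widehat B_n$, hence $\mu(\widehat B_n)\geq\mu_n(B_n)-Z$. By optimality of $B_n$,
\[
\Ex_\lambda(\widehat B_n)\geq\mu_n(L_\lambda)-\lambda\tau_*(L_\lambda)-Z-C_K\lambda J(\eps).
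\]
Taking expectations proves \eqref{eq:rate}. When $\log\M(K,t)\asymp t^{-\beta}$, take for $\eps$ a large multiple of $(\log n)^{-1/\beta}$. Then $\M(K,\eps/2)\leq\sqrt n$ and $J(\eps)\asymp(\log n)^{1/2-1/\beta}$.

\textit{Lower bound.} Since $\diam A\leq\sqrt{2\pi}\,w(A)$ and $1/2<\E\sigma<1$, \eqref{eq:mcmullen} gives, when $w(A)$ is small enough,
\begin{equation}\label{eq:small}
1+w(A)/2\leq\tau_*(A)\leq1+2w(A).
\end{equation}
We use a local packing, as in \cite{YB}. There are $b,c>0$ such that $\log\M(K,t)-\log\M(K,bt)\geq ct^{-\beta}$ for small $t$. So some ball of radius $bt$ contains a $t$-separated set $T\subset K$ with $\log|T|\geq ct^{-\beta}$. Take $t=\delta(\log n)^{-1/\beta}$, with $\delta$ fixed below. Then $w(T)\leq bt\sqrt{2\log|T|}\to0$, so \eqref{eq:small} applies to the subsets of $T$.

Let $\mu$ be the random measure $n^{-2}\sum_{j\leq n^2}\delta_{Z_j}$, where the $Z_j$ are independent and uniform on $T$. Its support has width at most $2bt\sqrt{\log n}$, so
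\[
\sup\Ex_\lambda\geq1-\lambda-4\lambda bt\sqrt{\log n}.
\]
Draw the sample by choosing $n$ uniform indices, and condition on these indices and on the sample. The unobserved $Z_j$ remain uniform. So for any estimator $\widehat B$, the conditional mean of $\mu(\widehat B)$ is at most $1/n+|\widehat B\cap T|/|T|$.

If $|\widehat B\cap T|\leq(1-\lambda)|T|/2$, the conditional mean of the regret is thus at least $(1-\lambda)/2-o(1)$. Otherwise, Sudakov's minoration and \eqref{eq:small} give $\tau_*(\widehat B)\geq1+c't^{1-\beta/2}$ for large $n$, with $c'>0$ independent of $\delta$. The regret is then at least
\[
\lambda t\sqrt{\log n}\,\big(c'\delta^{-\beta/2}-4b\big).
\]
Choosing $\delta$ small and averaging over $\mu$ ends the proof.
\end{proof}

\begin{proof}[Proof of proposition \ref{algo}]
For $\lambda>1$, return $\emptyset$. Otherwise, use the distances to place the sample $x_1,\dots,x_n$ in $\mathbb{R}^n$. Draw independently $\sigma$, a uniform index $i_0$ and a standard Gaussian vector $g$. Set $Z=\sigma x_{i_0}+g$ and
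\[
Y_i=\frac{n\,e^{-\|Z-\sigma x_i\|^2/2}}{\sum_je^{-\|Z-\sigma x_j\|^2/2}}\in[0,n].
\]
By \eqref{eq:hadwiger}, $\tau_*(\{x_i;\ i\in I\})=\E\max_{i\in I}Y_i$. Let $\tilde\tau(I)$ be the average of this maximum over $m=\lceil2n^2\eta^{-2}\log(2^{n+1}/\delta)\rceil$ independent draws. By Hoeffding's inequality, with probability at least $1-\delta$ the error is at most $\eta/2$ for all $I$. It then suffices to maximize $|I|/n-\lambda\tilde\tau(I)$.

Sorting each draw gives $\tilde\tau(I)=\sum_jc_j\mathbf{1}\{I\cap S_j\neq\emptyset\}$, with $c_j\geq0$ and at most $mn$ index sets $S_j$. This is a closure problem \cite{Picard}. Join a source to each $i$ with capacity $1/n$, each $i$ to the sets $S_j$ containing it with infinite capacity, and each $S_j$ to a sink with capacity $\lambda c_j$. The cheapest cut leaving exactly the indices of $I$ on the source side has value $1-|I|/n+\lambda\tilde\tau(I)$. So one minimum cut solves the problem.
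\end{proof}

\begin{proof}[Proof of proposition \ref{lebesgue}]
By lemma \ref{wills}(ii), $B_h$ lies in the subspace. For a compact set $C$ of this subspace, \eqref{eq:hadwiger} gives
\[
\tau_h(C)=\frac1{\E\sigma^k}\,\E\Big[\sigma^k\int e^{-\sigma^2d(z,C)^2/(2h^2)}\,dz\Big],
\]
which decreases to the volume of $C$ as $h\downarrow0$. Hence
\[
\int_{B_h}(p-\lambda)\geq\mu(B_h)-\lambda\tau_h(B_h)\geq\mu(C)-\lambda\tau_h(C)\longrightarrow\int_C(p-\lambda).
\]
The supremum of the limit over $C$ is $\int(p-\lambda)_+$, and the claim follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{gauss}]
Center $\mu$, and use coordinates in which its covariance is diagonal. Suppose first that $\sum s_k<\infty$, and discard the coordinates with $s_k=0$. The ellipsoids $\{\sum x_k^2/s_k\leq r^2\}$ have width at most $r(\sum s_k)^{1/2}$. Their measure tends to $1$ as $r\to\infty$, by Markov's inequality. So condition (a) holds with $\tau_*$.

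Suppose now that $\sum s_k=\infty$, that $\mu(B)=b>0$ and that $\tau(B)<\infty$. Let $Q_N(x)$ be the orbit of $x$ under the sign changes of the first $N$ coordinates. These preserve $\mu$, so $|B\cap Q_N(x)|/|Q_N(x)|$ has mean $b$. It is thus at least $b/2$ on a set of measure at least $b/2$. Fix $x$ in this set.

List the points $y_1,y_2,\dots$ of $Q_N=Q_N(x)$, and set $m_i=\tau(y_i|\{y_1,\dots,y_{i-1}\})$. By submodularity, $\tau(A)\geq\sum_{y_i\in A}m_i$ for every $A\subset Q_N$. Average this over the images $A$ of $B\cap Q_N$ under the sign changes. Since these act transitively on $Q_N$, we get $\tau(B)\geq(b/2)\sum_im_i$, that is,
\[
\tau(Q_N)\leq V:=2\tau(B)/b.
\]

Each $Q_j$ is the union of $Q_{j-1}$ and of its mirror image, and these lie in parallel hyperplanes at distance $2|x_j|$. Lemma \ref{reflection} yields $\sum_{j\leq N}\min(|x_j|,1)\leq V/c(V)$. For every $N$, this holds with probability at least $b/2$. But the terms are independent and bounded, and their means have a divergent sum. So the series diverges almost surely, a contradiction.
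\end{proof}

For the last two assertions of theorem \ref{banach}, we trade the number of points of an equilateral set against its side. Let $e(t,k)$ be the size of $k$ points at mutual distances $t$. It increases in both arguments.

\begin{lem}\label{gamble}
Let $\tau$ be a metric size function with level sets on $L^p[0,1]$, $2<p<\infty$, or on $C[0,1]$. Set $\kappa=2^{1-2/p}$ in the first case and $\kappa=2$ in the second. For $k\geq2$, let $U_{(2)}$ be the second smallest of $k$ independent uniform variables $U_i$ on $[0,1]$. Then
\[
e(t,k)\geq\E\,e\big(\kappa t,\lfloor1/U_{(2)}\rfloor\big).
\]
\end{lem}

\begin{proof}
Consider $k$ families of $a_1,\dots,a_k$ points, with distance $\kappa t$ inside a family and $t$ between families. This is a finite metric space, so it embeds isometrically in $C[0,1]$. In $L^p$, represent the $i$-th family by independent random signs on the $i$-th of $k$ equal intervals, extended by zero. The $p$-th powers of the two distances are $2^{p-1}/k$ and $2/k$. Their ratio is $\kappa^p$, so a rescaling gives the required distances.

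Let $F(a_1,\dots,a_k)$ be the size of this configuration. Submodularity, applied to two points of one family, shows that $F$ is concave in each $a_i$.

Start from $a_1=\dots=a_k=1$. In round $\ell=1,2,\dots$, visit in turn the nonempty families, which have $\ell$ points each. If $1/U_i\geq\ell+1$, add a point to family $i$. Otherwise delete the whole family. Stop as soon as a single family is left.

At each move, $a_i$ goes from $\ell$ to $\ell+1$ with conditional probability $\ell/(\ell+1)$, and to $0$ otherwise. Its mean is unchanged, so $F$ is a nonnegative supermartingale. The process stops in round $\lfloor1/U_{(2)}\rfloor$. The last family then has at least that many points, at mutual distances $\kappa t$. Fatou's lemma concludes.
\end{proof}

\begin{proof}[Proof of theorem \ref{banach}]
For $p\leq2$, there is a map $\iota:L^p\to H$ with $\|\iota x-\iota y\|=\|x-y\|_p^{p/2}$ \cite{Schoenberg}. By lemma \ref{wills}, $B\mapsto\tau_*(\iota B)$ is a metric size function. It has level sets, since the maximizers for the image of a measure under $\iota$ lie in the support of this image. If $\beta<p$, then $\log\M(\iota B,t)=O(t^{-2\beta/p})$, and $w(\iota B)<\infty$ by Dudley's bound.

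For the converse, set $V=\tau(B)$ and take $q$ and $R$ from ($*$).

(i) Let $Q$ be a nonempty finite set with $\tau(Q)\leq V$, and let $0<\|x\|\leq1$. The union of the sets $Q+jx$, for integers $0\leq j\leq2qR/\|x\|$, contains $q$ points at mutual distances at least $R$. By ($*$) and \eqref{eq:chain},
\[
\tau(Q+x|Q)\geq\|x\|/(2qR).
\]
Suppose $\M(B,t)\geq2^k$ with $t\leq1$. By Dvoretzky's theorem, there are $u_1,\dots,u_k\in E$ with $|a|_2\leq\|\sum a_ju_j\|\leq2|a|_2$ for all $a\in\mathbb{R}^k$. Set $x_j=tu_j/(2\sqrt k)$. The $2^k$ subset sums of the $x_j$ form a set of diameter at most $t$, which has size at most $V$ by (S3). Adding the generators one at a time gives $V\geq t\sqrt k/(4qR)$. This proves (i).

(ii) and (iii). We show that $\overline{\dim}\,B\leq(1-\gamma)/\log\kappa$. Otherwise there is $\beta>(1-\gamma)/\log\kappa$ with $\M(B,t)\geq t^{-\beta}$ along a sequence $t\to0$. Enlarge $q$ so that $\theta=(1-1/q)^2$ satisfies
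\[
1-\gamma-\log\theta<\beta\log\kappa.
\]
Write $e(t,s)=e(t,\lceil s\rceil)$ for real $s$. Let $\xi_1,\xi_2$ be independent standard exponential variables and $\Gamma=\xi_1+\xi_2$, so that $\E\log\Gamma=1-\gamma$. The variable $U_{(2)}$ has the law of
\[
1-\exp\Big(-\frac{\xi_1}k-\frac{\xi_2}{k-1}\Big)\leq\frac\Gamma{k-1}.
\]
For $s\geq q$ and $k=\lceil s\rceil$, we have $k-1\geq(1-1/q)s$. Also $\lfloor y\rfloor\geq(1-1/q)y$ for $y\geq q$. So lemma \ref{gamble} gives, for $s\geq q$,
\[
e(t,s)\geq\E\big[e(\kappa t,\theta s/\Gamma)\,\mathbf{1}\{\theta s/\Gamma\geq q\}\big].
\]
Iterating with independent copies $\Gamma_i$ of $\Gamma$,
\[
e(t,s)\geq e(\kappa^nt,q)\ \PP\Big(\max_{j\leq n}\sum_{i\leq j}\log\frac{\Gamma_i}\theta\leq\log\frac sq\Big).
\]
Take $s=t^{-\beta}$ and $n=\lceil\log(R/t)/\log\kappa\rceil$. The left side is at most $V$ by (S3), and $e(\kappa^nt,q)\geq V+1$ by ($*$). Since $n^{-1}\log(s/q)\to\beta\log\kappa$, the probability tends to $1$ by the strong law of large numbers. This gives $V\geq V+1$, a contradiction.
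\end{proof}

\section{Conclusion}

On Hilbert space, the test \eqref{eq:test} decides whether a measure can be localized by a metric size function with level sets, and the Wills size works whenever any such function does. Like every excess mass method, this one yields the smallest sets only at the masses attained by maximizers. The algorithm and the rates concern this problem for $\tau_*$, and not the constrained problem for \eqref{eq:packing}.

Two questions remain open. We do not know whether isometry invariance can replace (S3) in theorem \ref{main} for arbitrary measures. For $L^p$ with $p<2$, theorem \ref{banach} only places the critical entropy exponent between $p$ and $2$.

\end{document}
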